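\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\Ha{\mathcal H}\def\Ka{\mathcal K}\def\Ra{\mathcal R}
\def\Ce{\mathcal C}\def\Ee{\mathcal E}\def\Se{\mathcal S}
\def\Te{\mathcal T}\def\Xe{\mathcal X}\def\De{\mathcal D}
\def\Tr{\mathrm{Tr}\,}\def\tr{\mathrm{tr}\,}\def\re{\mathrm{Re}\,}
\def\<{\langle}\def\>{\rangle}

\begin{document}
\title{Pairs of quantum states and the cost of the randomization criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the comparison of finite dimensional quantum channels reduces to the comparison of pairs of states. For each input dimension $n$ there is a single pair of input states, with an ancilla of dimension $n+1$, such that one channel is a post-processing of another if and only if its output pair is a randomization of the other output pair. The Le Cam deficiencies control each other up to a square root and a factor polynomial in $n$, and the channels correspond to a whole order interval of pairs. We use this to show that the ancilla in the quantum randomization criterion cannot be reduced by more than a constant factor, even for two states and a small fixed error. Namely, there are pairs in dimension $d$ whose Le Cam distance is bounded below, although their guessing probabilities agree asymptotically for all ancillas of dimension $o(d)$, and for all ensembles of bounded size with any ancilla. Moreover, $\exp(\Theta(d^2))$ monotones are necessary and sufficient to certify convertibility of pairs up to a small fixed error, and it is undecidable whether some finite dimensional pair lies between two given finite lists of pairs.
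\end{abstract}

\section{Introduction}

In the theory of comparison of statistical experiments, founded by Blackwell \cite{blackwell} and Le Cam \cite{lecam}, experiments with two parameter values have a special place. Whether one pair of probability distributions can be approximated by randomizations of another is decided by hypothesis testing alone \cite{torgersen}. Consequently, $O(1/\epsilon)$ Bayes errors determine the deficiency up to $\epsilon$, however large the sample spaces are. Pairs of distributions also form a lattice, which is no longer true for three distributions \cite{br}.

For pairs of qubit states, Alberti and Uhlmann \cite{au} proved that testing still decides exact convertibility. This fails in higher dimensions, see \cite{hjrw,jencova2012,matsumoto}. The general criteria of Shmaya \cite{shmaya}, Chefles \cite{chefles} and Buscemi \cite{buscemi} use an auxiliary quantum system. Their approximate version is due to Jen\v cov\'a \cite{jencova}: the Le Cam deficiency of two channels is determined by the guessing probabilities of ensembles on the input coupled with an ancilla. If the output has dimension $d$, an ancilla of dimension $d$ and ensembles of $d^2$ states are enough. The criterion for experiments is obtained there as a special case of the one for channels. Related conditions serve as second laws in quantum thermodynamics \cite{gour}.

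It is natural to expect that two states require much less than arbitrary channels, at least if a small error is allowed. Counterexamples in a fixed dimension do not exclude this. Neither do the ancilla thresholds computed by Churilov \cite{churilov} for depolarizing channels, whose input grows with the output. The closest results are the recent incompressibility theorems of Wolff, Christandl, Durhuus, Hirche and Winter \cite{wolff} and, for two states, of Song and Zong \cite{song}. They show that a pair of states need not be close to any pair of bounded dimension, but they do not determine what is needed to compare two pairs.

The purpose of this paper is to show that the quantum theory does not simplify for two states. All Hilbert spaces are finite dimensional. Our main result, Theorem \ref{thm:main}, reverses the reduction in \cite{jencova}: the ordered set of all channels with a given input is isomorphic to an interval in the ordered set of pairs. The isomorphism consists in sending one fixed pair of states, with an ancilla, through the channel. It preserves deficiencies up to a square root and a constant that does not depend on the output spaces. As a first consequence, the interpolation problem for pairs, which is trivial in a lattice, is undecidable (Corollary \ref{coro:undec}).

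We then determine the cost of the randomization criterion for pairs on $\mathbb C^d$, when the permitted error is a sufficiently small constant. By Theorem \ref{thm:ancilla}, the ancilla must have dimension of order $d$, whatever the number of states in the ensembles, and the number of states cannot be bounded, whatever the ancilla. This holds even for the symmetric Le Cam distance. By Theorem \ref{thm:monotones}, any criterion that compares the values of monotone quantities needs $\exp(\Omega(d^2))$ of them, and this order is attained. Nothing is assumed about these quantities except the data processing inequality.

The proof of the main result uses the equality case of Alberti's variational formula for fidelity \cite{alberti}, that is, the measurement of Fuchs and Caves \cite{fc}. Our examples are built from random unitaries and are separated by an expander estimate, as in \cite{hastings,pisier,wolff}. To see that small ancillas cannot tell them apart, we pass from one matrix algebra to the other through the free group, using Haagerup's multipliers \cite{haagerup}. This step was suggested by Pisier's work on seemingly injective algebras \cite{seemingly}.

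\section{Notations and preliminaries}

\subsection{Deficiency and guessing probabilities}

We write $\Ce(\Ha,\Ka)$ for the set of channels from $B(\Ha)$ to $B(\Ka)$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For $\Phi\in\Ce(\Ha,\Ka)$ and $\Psi\in\Ce(\Ha,\Ka')$, the deficiency and the Le Cam distance are
\[
\delta(\Phi,\Psi)=\min_{\alpha\in\Ce(\Ka',\Ka)}\|\Phi-\alpha\circ\Psi\|_\diamond,\qquad
\Delta(\Phi,\Psi)=\max\{\delta(\Phi,\Psi),\delta(\Psi,\Phi)\}.
\]
We write $\Phi\preceq\Psi$ if $\delta(\Phi,\Psi)=0$, and call the channels equivalent if $\Delta(\Phi,\Psi)=0$.

An experiment is a family of states $\Te=\{\rho_\theta,\ \theta\in\Theta\}$, with $\Theta$ finite. It is identified with the cq-channel $A\mapsto\sum_\theta\<\theta|A|\theta\>\rho_\theta$. If $\Se=\{\sigma_\theta\}$ is another experiment, then by \cite[Lemma 2]{jencova}
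\[
\delta(\Se,\Te)=\min_\alpha\max_\theta\|\sigma_\theta-\alpha(\rho_\theta)\|_1 .
\]
A \emph{pair} is an experiment with $\Theta=\{0,1\}$. An isometric embedding into a larger space turns an experiment into an equivalent one.

An ensemble is a family $\Ee=\{F_1,\dots,F_m\}$ of positive operators with total trace 1, so that the prior probabilities are absorbed in the states. Its guessing probability is the maximum of $\sum_i\Tr F_iM_i$ over all POVMs $\{M_i\}$. We will use the dual expression (see e.g.\ \cite[Lemmas 2 and 3]{jencova})
\begin{equation}\label{eq:dual}
P_{succ}(\Ee)=\min\{\Tr Z,\ Z\ge F_i\ \text{for all } i\}.
\end{equation}
For an ensemble $\Ee$ on $\Ha\otimes\mathbb C^k$, consider the quantity
\[
2\,\frac{|P_{succ}((\Phi\otimes id)(\Ee))-P_{succ}((\Psi\otimes id)(\Ee))|}{P_{succ}(\Ee)} .
\]
Let $\Delta_k(\Phi,\Psi)$ be its supremum for a given $k$, over ensembles with any number of elements. Let $\Delta^{(m)}(\Phi,\Psi)$ be its supremum over all $k$ and all ensembles with at most $m$ elements. If both outputs have dimension at most $d$, the randomization criterion \cite[Theorem 1]{jencova} gives
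\begin{equation}\label{eq:criterion}
\Delta(\Phi,\Psi)=\Delta_d(\Phi,\Psi)=\Delta^{(d^2)}(\Phi,\Psi).
\end{equation}

\subsection{Polynomials in unitaries}

The rest of this section is needed only in Section \ref{sec:pairs}. Fix $r=200$ and let $\mathbb F$ be the free group with generators $g_1,\dots,g_r$, unit $e$ and word length $|w|$. Let $\lambda$ be its left regular representation and $\tau$ the canonical trace, so that $\tau(\lambda(w))=0$ for $w\ne e$. A \emph{tuple} of size $N$ is an element $U=(U_1,\dots,U_r)$ of $U(N)^r$. It defines a representation $w\mapsto w(U)$ of $\mathbb F$. We put $\mathrm{tr}=N^{-1}\mathrm{Tr}$ on $B(\mathbb C^N)$ and
\[
\mathrm{dist}(U,V)=\Big(\sum_j\|U_j-V_j\|_2^2\Big)^{1/2}.
\]

A \emph{polynomial} is a finite sum $Q=\sum_wq_w\otimes w$ with coefficients $q_w\in B(\mathbb C^k)$. Its degree is the largest $|w|$ that occurs, and it is self-adjoint if $q_{w^{-1}}=q_w^*$. We put $Q(U)=\sum q_w\otimes w(U)$ and $Q(\lambda)=\sum q_w\otimes\lambda(w)$. The $L^1$-norms with respect to $\mathrm{Tr}\otimes\mathrm{tr}$ and $\mathrm{Tr}\otimes\tau$ are both denoted by $\|\cdot\|_{L^1}$. Note that
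\[
\|q_w\|\le\|Q(\lambda)\|,\qquad \|q_w\|_1\le\|Q(\lambda)\|_{L^1}.
\]
We will use the following known results. In (F2)--(F4), $U$ is Haar distributed in $U(N)^r$.

\begin{enumerate}
\item[(F1)] (\cite{haagerup,dch}, see also \cite[Section 12.3]{bo}.) Let $\eta>0$. If $\ell$ is large enough, the map
\[
m_{\eta,\ell}:\ \sum_wq_w\otimes w\ \mapsto\ \sum_{|w|\le\ell}e^{-\eta|w|}q_w\otimes w
\]
satisfies $\|(m_{\eta,\ell}Q)(\lambda)\|\le(1+\eta)\|Q(\lambda)\|$ for coefficients of any size. By duality, the same holds for $\|\cdot\|_{L^1}$.
\item[(F2)] (\cite{voiculescu}.) For $w\neq e$, $\tr w(U)\to0$ in probability as $N\to\infty$.
\item[(F3)] (\cite{bc,cgv}.) For fixed $\ell$ and $\eta>0$, the probability that $\|Q(U)\|>(1+\eta)\|Q(\lambda)\|$ tends to 0 as $N\to\infty$, uniformly over deterministic polynomials $Q$ of degree at most $\ell$ with coefficients of size at most $N$.
\item[(F4)] (\cite{meckes}.) There is a constant $c_0>0$ such that for any Borel set $A\subseteq U(N)^r$ of measure at least $1/2$, the probability that $\mathrm{dist}(U,A)\ge t$ is at most $2e^{-c_0Nt^2}$.
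\end{enumerate}

For two tuples of the same size, put
\[
q(U,V)=\Big\|\frac1{2r}\sum_j\big(U_j\otimes\bar V_j+U_j^*\otimes\bar V_j^*\big)\Big\| .
\]
If $U_j$ is replaced by $\lambda(g_j)$, this norm equals $\sqrt{2r-1}/r<1/10$, by Fell's absorption principle and Kesten's formula. Conditioning on $V$ and using (F3), we see that for independent Haar distributed tuples
\begin{equation}\label{eq:expander}
\mathrm{Prob}\big(q(U,V)\le1/8\big)\to1 .
\end{equation}

\subsection{Estimates uniform in the coefficients}

An ensemble may be chosen with knowledge of the channels. We therefore need estimates in which the coefficients may depend on $U$. In this form (F3) is false, as the coefficients $\bar U_j$ show, but we will see that it holds for coefficients of size $o(N)$. The first lemma reduces such questions to operators with nearly flat spectrum.

\begin{lemma}\label{lemma:pinch}
Let $\omega\ge0$ be an operator on $\mathbb C^k$ and let $h\in\mathbb N$. There are mutually orthogonal spectral projections $G_b$ of $\omega$, adding up to its support, such that
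\begin{enumerate}
\item[(i)] $\|G_b\omega\|\,\Tr G_b\le e^h\,\Tr G_b\omega$ for all $b$;
\item[(ii)] $\|\omega^{1/2}(x-\sum_bG_bxG_b)\omega^{1/2}\|_1\le22h^{-1}\Tr\omega$ whenever $\|x\|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a\in\mathbb Z$, let $E_a$ be the spectral projection of $\omega$ for $(e^{-a-1},e^{-a}]$. Split $\mathbb Z$ into consecutive intervals of length $h$ and let $G_b$ be the sum of the $E_a$ over the $b$-th interval. Then (i) holds. For $a<a'$ and $\|x\|\le1$,
\[
\|E_a\omega^{1/2}x\omega^{1/2}E_{a'}\|_1\le e^{-(a+a')/2}\,\Tr E_a\le e^{1-(a'-a)/2}\,\Tr E_a\omega,
\]
and the same bound holds for the opposite block. At most $a'-a$ of the $h$ possible splittings separate $a$ from $a'$. Hence for one of the splittings, the sum of these bounds over all separated blocks is at most
\[
\frac{2e}{h}\sum_{s\ge1}se^{-s/2}\,\Tr\omega\le\frac{22}h\Tr\omega .\qedhere
\]
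\end{proof}

\begin{defi}
A sequence of tuples $U$, with sizes $N\to\infty$, is \emph{regular} if
\begin{enumerate}
\item[(R1)] $\tr w(U)\to0$ for every $w\ne e$;
\item[(R2)] for every $\ell$ and $\eta>0$ there is some $\kappa>0$ such that, for all large $N$, we have $\|Q(U)\|\le(1+\eta)\|Q(\lambda)\|$ for all self-adjoint $Q$ of degree at most $\ell$ with coefficients of size at most $\kappa N$.
\end{enumerate}
\end{defi}

In the next two proofs, $\nu$ is the number of words of length at most $\ell$.

\begin{lemma}\label{lemma:L1}
Assume (R1) and fix $\ell$ and $\eta>0$. For all large $N$, we have
\[
\|Q(U)\|_{L^1}\le(1+\eta)\|Q(\lambda)\|_{L^1}
\]
for all $Q$ of degree at most $\ell$, with coefficients of any size.
\end{lemma}

\begin{proof}
First let $S$ have degree at most $\ell$ and $j\times j$ coefficients of norm at most 1. Then $S(U)$ and $S(\lambda)$ have norm at most $\nu$. If $f$ is a fixed real polynomial in one variable, then $f(S^*S)$ has bounded degree and bounded coefficients. By (R1), the traces of its values at $U$ and at $\lambda$ differ by $j\cdot o(1)$. Approximating the square root on $[0,\nu^2]$ by such $f$, we obtain
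\begin{equation}\label{eq:flat}
\big|\,\|S(U)\|_{L^1}-\|S(\lambda)\|_{L^1}\big|\le j\gamma_N,
\end{equation}
where $\gamma_N\to0$ does not depend on $j$ or $S$.

Now let $\|Q(\lambda)\|_{L^1}=1$ and put $\omega=\sum_w(|q_w|+|q_w^*|)$. Then $\Tr\omega\le2\nu$ and, by polar decomposition, $q_w=\omega^{1/2}x_w\omega^{1/2}$ with $\|x_w\|\le1$. Take $G_b$ from Lemma \ref{lemma:pinch} and let $Q_b$ have coefficients $G_bq_wG_b$. These have size $\Tr G_b$ and norm at most $\|G_b\omega\|$. By (\ref{eq:flat}) and the lemma,
\[
\|Q(U)\|_{L^1}\le\sum_b\|Q_b(U)\|_{L^1}+\frac{44\nu^2}h\le\sum_b\|Q_b(\lambda)\|_{L^1}+2\nu e^h\gamma_N+\frac{44\nu^2}h .
\]
The last sum is at most 1, since pinching is a contraction. It remains to choose $h$ and then $N$ large.
\end{proof}

We call a tuple traceless if $\Tr U_j=0$ for all $j$. For any tuple $U$, the tuple $\hat U$ with $\hat U_j=U_j\oplus(-U_j)$ is traceless, and $q(\hat U,\hat V)=q(U,V)$.

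\begin{prop}\label{prop:regular}
There are two regular sequences $U,V$ of traceless tuples, of sizes $2N$, $N\in\mathbb N$, such that $q(U,V)\le1/8$ for all large $N$.
\end{prop}

\begin{proof}
Fix $\ell$ and $0<\eta\le1$, and let $U$ be Haar distributed in $U(N)^r$. We first show that, for some $\kappa>0$, the inequality in (R2) holds with $1+4\eta$ in place of $1+\eta$, with probability tending to 1. Choose $h\ge22\nu/\eta$.

Let $j\le N$. Call a unit vector in $\mathbb C^j\otimes\mathbb C^N$ flat if its marginal on $\mathbb C^j$ has norm at most $e^h/j$. Let $\mathcal B_j$ be the set of self-adjoint $Q$ of degree at most $\ell$, with $j\times j$ coefficients and $\|Q(\lambda)\|\le1$. For $Q\in\mathcal B_j$, put
\[
f_Q(U)=\max\{|\<v,Q(U)v\>|,\ v\text{ flat}\}.
\]
A flat vector has the form $v=\sum_ie_i\otimes Ae_i$ with $\|A\|_2=1$ and $\|A\|^2\le e^h/j$. Hence
\[
|\<v,(x\otimes y)v\>|=|\Tr yAx^TA^*|\le(e^h/j)^{1/2}\|x\|\,\|y\|_2 .
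\]
Since $\|w(U)-w(V)\|_2\le|w|\,\mathrm{dist}(U,V)$, the function $f_Q$ is Lipschitz with constant $\nu\ell(e^h/j)^{1/2}$. By (F3), for large $N$ we have $f_Q\le1+\eta$ with probability at least $1/2$, for each $j$ and $Q$. By (F4),
\[
\mathrm{Prob}(f_Q>1+2\eta)\le2e^{-c_1Nj},\qquad c_1=c_0\eta^2e^{-h}(\nu\ell)^{-2}.
\]
The set $\mathcal B_j$ is the unit ball of a real normed space of dimension $\nu j^2$. It therefore has an $(\eta/\nu)$-net with at most $(3\nu/\eta)^{\nu j^2}$ elements, and passing to the nearest element of the net changes $f_Q$ by at most $\eta$. Choose $0<\kappa\le1$ with $\kappa\nu\log(3\nu/\eta)\le c_1/2$. Outside an event of probability at most $\sum_{j\ge1}2e^{-c_1Nj/2}$, which tends to 0, we then have
\begin{equation}\label{eq:allflat}
f_Q(U)\le1+3\eta\qquad\text{for all } j\le\kappa N,\ Q\in\mathcal B_j.
\end{equation}

Assume (\ref{eq:allflat}). Let $k\le\kappa N$, $Q\in\mathcal B_k$, and let $v$ be any unit vector, with marginal $\omega$ on $\mathbb C^k$. Take $G_b$ from Lemma \ref{lemma:pinch} and put $v_b=(G_b\otimes I)v$. By part (i), $v_b$ is a multiple of a flat vector over the range of $G_b$. The compression of $Q$ to this range belongs to $\mathcal B_{\Tr G_b}$. By the Schmidt decomposition, $|\<v,(x\otimes y)v\>|\le\|\omega^{1/2}x\omega^{1/2}\|_1\|y\|$, so that part (ii) gives
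\[
|\<v,Q(U)v\>|\le\sum_b|\<v_b,Q(U)v_b\>|+22\nu/h\le1+4\eta .
\]

Together with (F2) and (\ref{eq:expander}), we now have countably many conditions on two independent tuples $U,V$, each satisfied with probability tending to 1. By a diagonal argument, there are deterministic sequences that satisfy each condition for all large $N$. These sequences are regular and $q(U,V)\le1/8$ eventually. Finally, $\hat U$ and $\hat V$ are regular as well, because $(-\lambda(g_j))_j$ is unitarily equivalent to $(\lambda(g_j))_j$.
\end{proof}

\section{The main result}

Let $\dim\Ha=n$ and let $\Ra=\mathbb C^{n+1}$, with basis $e_0,\dots,e_n$. Put
\[
u=\frac1{\sqrt{n+1}}\sum_je_j,\qquad \Pi=I-|u\>\<u|,\qquad M=\sum_{j=0}^n\Big(\frac12+\frac jn\Big)^{1/2}|e_j\>\<e_j| .
\]
The range of $\Pi$ has dimension $n$. Fix a maximally entangled unit vector $\Omega\in\Ha\otimes\Pi\Ra$ with algebraic coordinates and define
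\begin{equation}\label{eq:xi}
\xi_0=\frac12|\Omega\>\<\Omega|+\frac1{2n^2}I\otimes\Pi,\qquad \xi_1=(I\otimes M)\xi_0(I\otimes M).
\end{equation}
The marginal of $\xi_0$ on $\Ra$ is $\Pi/n$, and all its diagonal entries equal $1/(n+1)$. It follows that both $\xi_0$ and $\xi_1$ are states. To a channel $\Phi$ with input $\Ha$ we assign the pair
\[
\De(\Phi)=\{(\Phi\otimes id_\Ra)(\xi_0),\ (\Phi\otimes id_\Ra)(\xi_1)\}.
\]

The fidelity of these two states does not depend on $\Phi$. A channel that maps one such pair to another must therefore respect the optimal observable $M$. It must also respect the support $\Pi$ of the first state. The next lemma shows that these two requirements leave no freedom on $\Ra$.

\begin{lemma}\label{lemma:rigid}
Let $X=(X_{ij})_{i,j=0}^n$ be a matrix with entries in a Hilbert space. Put $\|X\|_2^2=\sum_{ij}\|X_{ij}\|^2$ and $x=(n+1)^{-1}\sum_jX_{jj}$. Then
\[
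\|X-xI\|_2\le9n^2\big(\|(MX-XM)\Pi\|_2+\|(I-\Pi)X\Pi\|_2\big).
\]
\end{lemma}

\begin{proof}
Write $X=X_d+X_o$ for the diagonal and off-diagonal parts and let $C=MX-XM$. Each row $c$ of $C$ has a zero entry, so that by the Cauchy--Schwarz inequality
\[
\|c\Pi\|_2^2=\|c\|_2^2-\frac1{n+1}\Big\|\sum_jc_j\Big\|^2\ge\frac1{n+1}\|c\|_2^2 .
\]
Any two eigenvalues of $M$ differ by at least $1/(\sqrt6\,n)$. Hence
\[
\|X_o\|_2\le\sqrt6\,n\|C\|_2\le\sqrt{6(n+1)}\,n\,\|C\Pi\|_2 .
\]
The row $\<u|X_d\Pi$ has entries $(X_{jj}-x)/\sqrt{n+1}$, and therefore
\[
\|X_d-xI\|_2=\sqrt{n+1}\,\|(I-\Pi)X_d\Pi\|_2\le\sqrt{n+1}\,\big(\|(I-\Pi)X\Pi\|_2+\|X_o\|_2\big).
\]
The statement follows by adding the two estimates.
\end{proof}

Below, $\mathrm{Tr}_\Ha\in\Ce(\Ha,\mathbb C)$ and $id_\Ha$ are the least and the greatest channel with input $\Ha$.

\begin{thm}\label{thm:main}
Let $\dim\Ha=n$.
\begin{enumerate}
\item[(i)] For all $\Phi\in\Ce(\Ha,\Ka)$ and $\Psi\in\Ce(\Ha,\Ka')$,
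\[
\delta(\De(\Phi),\De(\Psi))\le\delta(\Phi,\Psi)\le330\,n^4\,\delta(\De(\Phi),\De(\Psi))^{1/2}.
\]
In particular, $\Phi\preceq\Psi$ if and only if $\De(\Phi)\preceq\De(\Psi)$.
\item[(ii)] A pair $\Te$ satisfies $\De(\mathrm{Tr}_\Ha)\preceq\Te\preceq\De(id_\Ha)$ if and only if it is equivalent to $\De(\Phi)$ for some channel $\Phi$ with input $\Ha$.
\item[(iii)] For $\Phi,\Psi$ as in (i) and all $k,m\in\mathbb N$,
\[
\Delta_k(\De(\Phi),\De(\Psi))\le\Delta_{(n+1)k}(\Phi,\Psi),\qquad\Delta^{(m)}(\De(\Phi),\De(\Psi))\le\Delta^{(m)}(\Phi,\Psi).
\]
\end{enumerate}
Thus, up to equivalence, $\De$ is an order isomorphism of the set of all channels with input $\Ha$ onto an interval of pairs.
\end{thm}

\begin{proof}
The first inequality in (i) is obtained by using channels of the form $\beta\otimes id_\Ra$. For the second, write $\De(\Phi)=\{\sigma_0,\sigma_1\}$ and $\De(\Psi)=\{\rho_0,\rho_1\}$. Let $\alpha$ be a channel with
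\[
\|\alpha(\rho_i)-\sigma_i\|_1\le\epsilon\le2,\qquad i=0,1,
\]
and let $V:\Ka'\otimes\Ra\to\Ka_E\otimes\Ka\otimes\Ra$ be any Stinespring isometry of $\alpha$. We let $M$ and $\Pi$ act on the factor $\Ra$ of each space. We will show that $V$ is close to an operator acting trivially on $\Ra$.

We have $\rho_1=M\rho_0M$ and $\sigma_1=M\sigma_0M$. Since $\rho_0$ and $\sigma_0$ have the same marginal on $\Ra$,
\[
\Tr\rho_0M=\Tr\sigma_0M=\Tr\sigma_1M^{-1}.
\]
Using this and $V^*V=I$, we compute
\begin{align*}
\|M^{-1/2}(MV-VM)\rho_0^{1/2}\|_2^2&=\Tr\alpha(\rho_0)M+\Tr\alpha(\rho_1)M^{-1}-2\Tr\rho_0M\\
&=\Tr(\alpha(\rho_0)-\sigma_0)M+\Tr(\alpha(\rho_1)-\sigma_1)M^{-1}\\
&\le\frac\epsilon2(\|M\|+\|M^{-1}\|).
\end{align*}
Here $\|M\|=\sqrt{3/2}$ and $\|M^{-1}\|=\sqrt2$. Since also $\sigma_0(I-\Pi)=0$, we obtain
\begin{equation}\label{eq:two}
\|(MV-VM)\rho_0^{1/2}\|_2^2\le2\epsilon,\qquad\|(I-\Pi)V\rho_0^{1/2}\|_2^2\le\epsilon/2 .
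\end{equation}
Put $A=\Psi(I)$. By (\ref{eq:xi}) and complete positivity of $\Psi$,
\begin{equation}\label{eq:sandwich}
\frac1{2n^2}A\otimes\Pi\le\rho_0\le A\otimes I .
\end{equation}
Regard $X=V(A^{1/2}\otimes I)$ as a matrix over $\Ra$ whose entries are Hilbert--Schmidt operators. By (\ref{eq:two}) and the first inequality in (\ref{eq:sandwich}),
\[
\|(MX-XM)\Pi\|_2\le2n\sqrt\epsilon,\qquad\|(I-\Pi)X\Pi\|_2\le n\sqrt\epsilon .
\]
Let $V_0=(n+1)^{-1}\sum_j\<e_j|V|e_j\>$, which is a contraction $\Ka'\to\Ka_E\otimes\Ka$. Lemma \ref{lemma:rigid} and the second inequality in (\ref{eq:sandwich}) give
\begin{equation}\label{eq:close}
\|(V-V_0\otimes I)\rho_0^{1/2}\|_2\le\|(V-V_0\otimes I)(A^{1/2}\otimes I)\|_2\le\eta:=27n^3\sqrt\epsilon .
\end{equation}

The map $\beta_0=\mathrm{Tr}_{\Ka_E}V_0(\cdot)V_0^*$ is completely positive and does not increase the trace. By (\ref{eq:close}), $\|\alpha(\rho_0)-(\beta_0\otimes id)(\rho_0)\|_1\le2\eta$. Add a completely positive map to $\beta_0$ to obtain a channel $\beta\in\Ce(\Ka',\Ka)$. This changes the image of $\rho_0$ by a positive operator of trace at most $2\eta$. Hence $\Gamma=\Phi-\beta\circ\Psi$ satisfies
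\[
\|(\Gamma\otimes id)(\xi_0)\|_1\le\epsilon+4\eta .
\]
Tracing out $\Ra$, we get the same bound for $\|\Gamma(I/n)\|_1$. Since $|\Omega\>\<\Omega|=2\xi_0-(I/n)\otimes(\Pi/n)$, the usual bound of the diamond norm by the Choi matrix gives
\[
\|\Gamma\|_\diamond\le n\|(\Gamma\otimes id)(|\Omega\>\<\Omega|)\|_1\le3n(\epsilon+4\eta)\le330\,n^4\sqrt\epsilon .
\]
This proves (i).

The `if' part of (ii) follows from (i). Conversely, let $\alpha_1$ map $\De(id_\Ha)$ to $\Te$ and let $\alpha_2$ map $\Te$ to $\De(\mathrm{Tr}_\Ha)$. Choose Stinespring isometries $V_1,V_2$, with environments $\Ka_1,\Ka_2$. Apply the above argument to $\alpha=\alpha_2\circ\alpha_1$ and $V=(I_{\Ka_1}\otimes V_2)V_1$. Now $\epsilon=0$ and $A=I$, so that (\ref{eq:close}) gives $V=V_0\otimes I$, where $V_0:\Ha\to\Ka_1\otimes\Ka_2$ is an isometry. Tracing out $\Ka_1$, we find
\[
V_2\,\alpha_1(\cdot)V_2^*=\Phi\otimes id_\Ra,\qquad\Phi:=\mathrm{Tr}_{\Ka_1}V_0(\cdot)V_0^* .
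\]
Thus $\De(\Phi)$ is an isometric image of $\Te$.

For (iii), let $\Xi$ be the cq-channel of $\{\xi_0,\xi_1\}$, so that $\De(\Phi)=(\Phi\otimes id_\Ra)\circ\Xi$. If $\Ee$ is an ensemble on $\mathbb C^2\otimes\mathbb C^k$, then $(\Xi\otimes id)(\Ee)$ is an ensemble on $\Ha\otimes\Ra\otimes\mathbb C^k$ with the same number of elements, and its guessing probability is at most $P_{succ}(\Ee)$.
\end{proof}

Given two finite lists of classical pairs, a pair between them exists as soon as each element of the first list is below each element of the second. We next show that the quantum problem has no algorithmic solution. The proof uses the standard translation between Bell experiments and prepare-and-measure experiments, which was combined with \cite{mip} in a similar way by Wright and Farkas \cite{wf}.

\begin{coro}\label{coro:undec}
There is no algorithm that, given two finite lists $(\Se_y)$ and $(\Te_x)$ of pairs with algebraic matrix entries, decides whether some finite dimensional pair $\Te$ satisfies $\Se_y\preceq\Te\preceq\Te_x$ for all $x,y$.
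\end{coro}

\begin{proof}
Let $p(a,b|x,y)$ be a non-signalling correlation with positive rational entries, and let $\Theta$ consist of all $(a,x)$ and one more symbol $*$. We define classical experiments $\mathcal A_y$ and $\mathcal B_x$ with this parameter set. In $\mathcal A_y$, the parameter $(a,x)$ gives the distribution $b\mapsto p(a,b|x,y)/p(a|x)$, and $*$ gives $b\mapsto p(b|y)$. In $\mathcal B_x$, each parameter $(a',x')$ gives the point mass at $(a',x')$, and $*$ gives the distribution with weights $p(a|x)$ at the points $(a,x)$.

A channel $\Phi$ satisfies $\Phi\preceq\mathcal B_x$ for all $x$ if and only if it is an experiment $\{\rho_\theta\}$ with $\rho_*=\sum_ap(a|x)\rho_{a,x}$ for all $x$. In this case, $\mathcal A_y\preceq\Phi$ means that there is a POVM $\{N^y_b\}$ with
\[
p(a,b|x,y)=p(a|x)\Tr\rho_{a,x}N_b^y .
\]
The decompositions of $\rho_*$ are precisely those obtained by measuring a purifying system. Hence a channel between all $\mathcal A_y$ and all $\mathcal B_x$ exists if and only if $p$ belongs to the set $C_q$ of finite dimensional quantum correlations. By Theorem \ref{thm:main} (i) and (ii), this happens if and only if there is a pair between all $\De(\mathcal A_y)$ and all $\De(\mathcal B_x)$.

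An algorithm as in the statement would therefore decide whether $p\in C_q$. The set $C_q$ is convex and contains the polytope of local correlations, which has the same affine hull as the non-signalling set. So $C_q$ contains a relative ball of computable radius around the uniform correlation, consisting of positive correlations. Mixing with this ball shows that each point of $C_q$ is close to a positive point of $C_q$ on a sufficiently fine rational grid, with computable bounds. By testing all points of the grid, we could approximate the entangled value of any nonlocal game. This is impossible, since by \cite{mip} no algorithm distinguishes the games of value 1 from those of value at most $1/2$.
\end{proof}

\section{The randomization criterion for pairs of states}\label{sec:pairs}

By Theorem \ref{thm:main}, it is enough to construct examples with some fixed number of parameters. Let $\Theta=\{1,\dots,r\}\times\{\pm1,\pm i\}$ and write $\re A=(A+A^*)/2$. For a traceless tuple $U$ of size $N$ and $0<s\le1$, let $\Xe(U,s)$ be the experiment with states
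\[
\rho^{U,s}_{j,z}=\frac1N\big(I+s\,\re(zU_j)\big),\qquad(j,z)\in\Theta .
\]
For $0\le p<1$, let $\Xe(U,s,p)$ have the states $(1-p)\rho_\theta^{U,s}\oplus p|\theta\>\<\theta|$. In this experiment, the parameter is revealed with probability $p$. We identify $\Xe(U,s,0)$ with $\Xe(U,s)$.

\begin{lemma}\label{lemma:far}
For traceless tuples $U,V$ of the same size,
\[
\delta(\Xe(U,s),\Xe(V,s',p))\ge\tfrac12\big(s-s'q(U,V)\big)-2p .
\]
\end{lemma}

\begin{proof}
Replacing $p$ by 0 moves the states by $2p$, so we may assume that $p=0$. Let $\alpha$ be a channel with $\|\alpha(\rho_\theta^{V,s'})-\rho_\theta^{U,s}\|_1\le\epsilon$ for all $\theta$. Since $\sum_z\bar z\rho^{U,s}_{j,z}=2sU_j/N$, we obtain
\[
s'\,\re\tr[U_j^*\alpha(V_j)]\ge s-2\epsilon .
\]
If $K_a$ are Kraus operators of $\alpha$, then $\sum_a\|K_a\|_2^2=N$ and
\[
\frac1r\sum_j\re\tr[U_j^*\alpha(V_j)]=\frac1N\sum_a\frac1r\sum_j\re\Tr[K_a^*U_j^*K_aV_j]\le q(U,V),
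\]
because the map $K\mapsto U_j^*KV_j$ is represented by $(U_j\otimes\bar V_j)^*$.
\end{proof}

\subsection{The size of the ancilla}

\begin{prop}\label{prop:same}
Let $U,V$ be regular sequences of traceless tuples with the same sizes $N$. Let $k_N=o(N)$ and $m\in\mathbb N$. Then
\[
\Delta_{k_N}(\Xe(U,1),\Xe(V,1))\to0,\qquad\Delta^{(m)}(\Xe(U,1),\Xe(V,1))\to0 .
\]
\end{prop}

\begin{proof}
Fix $0<t<1$, put $L=2+1/t$ and $\eta=t/L$, and choose $\ell\ge1$ as in (F1). All terms $o(1)$ and all lower bounds on $N$ below are independent of the ensemble and of the ancilla. We write the ancilla as the first tensor factor.

Let $\Ee=\{F_i\}$ be an ensemble on $\mathbb C^k\otimes\mathbb C^\Theta$ and put $F_{i\theta}=\<\theta|F_i|\theta\>$. Taking the partial trace of an optimal $Z$ in (\ref{eq:dual}), we find a state $\omega$ on $\mathbb C^k$ with $\sum_\theta F_{i\theta}\le P_{succ}(\Ee)\,\omega$ for all $i$. After restricting the ancilla to the support of $\omega$, we can write
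\[
F_{i\theta}=P_{succ}(\Ee)\,\omega^{1/2}b_{i\theta}\,\omega^{1/2},\qquad b_{i\theta}\ge0,\quad\sum_\theta b_{i\theta}\le I .
\]
Define polynomials of degree at most one by
\[
B_i=\sum_{\theta=(j,z)}b_{i\theta}\otimes\Big(e+\frac{zg_j+\bar zg_j^{-1}}2\Big).
\]
Then $0\le B_i(U)\le2$. Let $\varphi(Y)=(\mathrm{Tr}\otimes\mathrm{tr})[(\omega\otimes I)Y]$. By (\ref{eq:dual}), the guessing probability after the channel $\Xe(U,1)$, divided by $P_{succ}(\Ee)$, equals
\begin{equation}\label{eq:value}
\pi(U):=\min\{\varphi(Y),\ Y\ge B_i(U)\text{ for all }i\}\le1 .
\end{equation}
We will turn an optimal $Y$ for $V$ into an admissible operator for $U$.

We first make $Y$ bounded. The function $f(y)=(1+2t)y/(1+ty)$ is operator monotone on $[0,\infty)$. It satisfies $f(y)\ge y$ on $[0,2]$ and $f(y)\le\min\{L,(1+2t)y\}$ for all $y\ge0$. Hence $Y_1=f(Y)$ satisfies
\begin{equation}\label{eq:trunc}
B_i(V)\le Y_1\le L,\qquad\varphi(Y_1)\le\pi(V)+2t .
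\end{equation}

Next, to an operator $x$ on $\mathbb C^k\otimes\mathbb C^N$ we assign the polynomial
\[
\Lambda(x)=\sum_{|w|\le\ell}e^{-\eta|w|}\,(id\otimes\mathrm{tr})[(I\otimes w(V)^*)x]\otimes w .
\]
Its coefficients have norm at most $\|x\|$, and it is self-adjoint if $x$ is. For any polynomial $Q$,
\[
(\mathrm{Tr}\otimes\tau)[Q(\lambda)^*\Lambda(x)(\lambda)]=(\mathrm{Tr}\otimes\mathrm{tr})[(m_{\eta,\ell}Q)(V)^*x].
\]
By Lemma \ref{lemma:L1} and (F1), for large $N$ the right hand side is at most $(1+\eta)^2\|Q(\lambda)\|_{L^1}\|x\|$ in absolute value. Since polynomials are dense in $L^1$, it follows that $\|\Lambda(x)(\lambda)\|\le(1+\eta)^2\|x\|$. In particular, by (\ref{eq:trunc}),
\begin{equation}\label{eq:Qi}
Q_i:=\Lambda(L-Y_1+B_i(V))\qquad\text{satisfies}\qquad\|Q_i(\lambda)\|\le(1+\eta)^2L .
\end{equation}

By (R1) for $V$, the coefficients of $\Lambda(L+B_i(V))$ differ by $o(1)$ from those of $L+m_{\eta,\ell}B_i$. Moreover, $\|(B_i-m_{\eta,\ell}B_i)(U)\|\le1-e^{-\eta}\le t$. For large $N$, we thus have
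\[
B_i(U)\le\Lambda(Y_1)(U)+Q_i(U)-L+2t .
\]
Put $L'=(1+\eta)^3L\le L+7t$ and let $E_i$ be the positive part of $Q_i(U)-L'$. Then the operator $\Lambda(Y_1)(U)+9t+\sum_iE_i$ is admissible in (\ref{eq:value}). By (R1) for $U$, we have $\varphi(\Lambda(Y_1)(U))=\varphi(Y_1)+o(1)$. Therefore
\begin{equation}\label{eq:compare}
\pi(U)\le\pi(V)+11t+\sum_i\varphi(E_i)+o(1).
\end{equation}

If $k\le k_N$, then (R2) and (\ref{eq:Qi}) show that $\|Q_i(U)\|\le L'$ for large $N$. In this case all $E_i$ vanish, however many there are.

If $k$ is arbitrary, we use the inequality $E_i\le L'(Q_i(U)/L')^{2l}$, $l\in\mathbb N$. The polynomial $Q_i^{2l}$ has degree at most $2l\ell$ and coefficients of norm at most $\|Q_i(\lambda)\|^{2l}$. For fixed $l$, (R1) and (\ref{eq:Qi}) give
\[
\varphi(E_i)\le L'(1+\eta)^{-2l}(1+o(1)).
\]
Since $l$ is arbitrary, $\varphi(E_i)=o(1)$. Hence the sum in (\ref{eq:compare}) is $o(1)$ if it has at most $m$ terms.

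Exchanging $U$ and $V$, we see that the upper limits of both distances are at most $22t$. As $t$ was arbitrary, the proof is complete.
\end{proof}

The following theorem should be compared with (\ref{eq:criterion}).

\begin{thm}\label{thm:ancilla}
There are a constant $c>0$ and pairs of states $\Se_d,\Te_d$ on $\mathbb C^d$ such that
\begin{enumerate}
\item[(i)] $\delta(\Se_d,\Te_d)\ge c$ and $\delta(\Te_d,\Se_d)\ge c$ for all large $d$;
\item[(ii)] $\Delta_{k_d}(\Se_d,\Te_d)\to0$ for every sequence $k_d=o(d)$;
\item[(iii)] $\Delta^{(m)}(\Se_d,\Te_d)\to0$ for every fixed $m$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $n=|\Theta|=4r$. For large $d$, let $N$ be the largest integer with $2N(n+1)\le d$. Take the tuples $U,V$ of size $2N$ from Proposition \ref{prop:regular} and put
\[
\Se_d=\De(\Xe(U,1)),\qquad\Te_d=\De(\Xe(V,1)),
\]
embedded in $\mathbb C^d$. Since $q(U,V)=q(V,U)\le1/8$, Lemma \ref{lemma:far} shows that both deficiencies between $\Xe(U,1)$ and $\Xe(V,1)$ are at least $7/16$. Now (i) follows from Theorem \ref{thm:main} (i). Parts (ii) and (iii) follow from Proposition \ref{prop:same} and Theorem \ref{thm:main} (iii).
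\end{proof}

\begin{rem}
The states $\frac34\xi_0+\frac14\xi_1$ and $\frac14\xi_0+\frac34\xi_1$ are faithful, and using them in place of $\xi_0,\xi_1$ changes the deficiencies at most by a factor 2. Before the embedding in $\mathbb C^d$, the resulting pairs have densities that are, up to normalization, fixed polynomials in $U$ or $V$, bounded away from zero. By (R1) and functional calculus, the expectations of all products of Connes cocycles have the same limits for both sequences. Interlacing them gives a sequence of pairs that converges weakly in the sense of Gu\c t\u a and Jen\v cov\'a \cite{gj}, but is not Cauchy in the Le Cam distance.
\end{rem}

\subsection{The number of conditions}

One might hope to do better with quantities other than guessing probabilities. A \emph{monotone} on $\mathbb C^d$ is any function $f$ from the pairs on $\mathbb C^d$ to $[-\infty,\infty]$ such that $\Se\preceq\Te$ implies $f(\Se)\le f(\Te)$. We assume neither continuity nor measurability. A family of monotones is \emph{$\epsilon$-complete} if
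\[
f(\Se)\le f(\Te)\ \text{ for all $f$ in the family}\quad\implies\quad\delta(\Se,\Te)\le\epsilon .
\]
Obstructions to finite families that are exactly complete are known in general resource theories \cite{dgks}. For $\epsilon>0$, finite families always exist, and the question is how large they are. The next lemma replaces continuity: it turns closeness of tuples into an exact order relation.

\begin{lemma}\label{lemma:order}
Let $0<s\le1/(32r)$ and $0<p\le1/4$. Let $U,W$ be traceless tuples of size $N$ with $\sum_j\tr|U_j-W_j|\le p$. Then for all $0\le p_0<1$,
\[
\Xe(U,s,p_0)\preceq\Xe\big(W,2s,p_0+(1-p_0)p\big).
\]
\end{lemma}

\begin{proof}
We may assume that $p_0=0$, since a part of weight $p_0$ of the revealed parameter can be passed on unchanged. For $\theta=(j,z)$, put $X_\theta=s\,\re(z(U_j-W_j))$. The operator $\sum_\theta|X_\theta|$ has norm at most $8rs\le1/4$ and normalized trace at most $4sp\le p$. Adding a multiple of $I$, we obtain an operator $Z$ with
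\[
|X_\theta|\le Z\le I/2,\qquad\tr Z=p .
\]
Consider the channel that first measures the direct summand and then acts by
\[
A\mapsto\frac1{1-p}\Big(\frac A2+\frac{\Tr A}N\big(\tfrac12I-Z\big)\Big),\qquad|\theta\>\<\theta|\mapsto\frac{Z+X_\theta}{Np}.
\]
It maps $(1-p)\rho_\theta^{W,2s}\oplus p|\theta\>\<\theta|$ to $N^{-1}(I+s\,\re(zW_j)+X_\theta)=\rho_\theta^{U,s}$.
\end{proof}

\begin{thm}\label{thm:monotones}
There are constants $c,\epsilon_0>0$ such that for all large $d$, every $\epsilon_0$-complete family of monotones on $\mathbb C^d$ has at least $e^{cd^2}$ elements. Conversely, for every $\epsilon>0$ there is an $\epsilon$-complete family with at most $(1+4/\epsilon)^{2d^2}$ elements.
\end{thm}

\begin{proof}
For the second statement, take an $(\epsilon/2)$-net $\{\Se_i\}$ of this size in the set of pairs, with respect to the ma\-xi\-mum of the two trace norms. The functions $f_i(\Te)=-\delta(\Se_i,\Te)$ are monotones. If $\Se_i$ is within $\epsilon/2$ of $\Se$ and $f_i(\Se)\le f_i(\Te)$, then $\delta(\Se_i,\Te)\le\epsilon/2$, and so $\delta(\Se,\Te)\le\epsilon$.

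For the first statement, put $n=4r$, $s=1/(64r)$ and $p=s/32$. Let $N$ be the largest integer with $(2N+n)(n+1)\le d$. To each $U\in U(N)^r$ we assign three pairs, embedded in $\mathbb C^d$:
\[
\Te_1(U)=\De(\Xe(\hat U,s)),\quad\Te_2(U)=\De(\Xe(\hat U,2s,p)),\quad\Te_3(U)=\De(\Xe(\hat U,4s,2p-p^2)).
\]
Let $\varrho=p\sqrt{N/r}$. If $\mathrm{dist}(U,W)\le\varrho$, then $\sum_j\tr|\hat U_j-\hat W_j|\le p$ by the Cauchy--Schwarz inequality. In this case, Lemma \ref{lemma:order} gives
\begin{equation}\label{eq:steps}
\Te_1(U)\preceq\Te_2(W)\preceq\Te_3(U).
\end{equation}

Let $f$ be a monotone and put $g(W)=f(\Te_2(W))$. Choose a Borel map $J$ of $U(N)^r$ into itself with finite range, such that $\mathrm{dist}(W,J(W))\le\varrho/2$ for all $W$. Let $\mu_f$ be a median of the simple function $g\circ J$. Apply (F4) to the sets $\{g\circ J\le\mu_f\}$ and $\{g\circ J\ge\mu_f\}$. With probability at least $1-4e^{-c_2N^2}$, where $c_2=c_0p^2/(4r)$, a Haar distributed $U$ is then within $\varrho$ of some $W$ and some $W'$ with $g(W)\le\mu_f\le g(W')$. By (\ref{eq:steps}), any such $U$ satisfies
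\begin{equation}\label{eq:median}
f(\Te_1(U))\le\mu_f\le f(\Te_3(U)).
\end{equation}

Suppose now that a family has at most $e^{c_2N^2}/16$ elements. By the union bound and (\ref{eq:expander}), for large $N$ there are tuples $U,V$ with $q(U,V)\le1/8$, both of which satisfy (\ref{eq:median}) for every $f$ in the family. Then $f(\Te_1(U))\le f(\Te_3(V))$ for all these $f$. On the other hand, by Lemma \ref{lemma:far},
\[
\delta\big(\Xe(\hat U,s),\Xe(\hat V,4s,2p-p^2)\big)\ge\frac s4-4p=\frac s8 .
\]
Theorem \ref{thm:main} (i) gives $\delta(\Te_1(U),\Te_3(V))\ge(s/(2640\,n^4))^2=:2\epsilon_0$, so that the family is not $\epsilon_0$-complete. Since $N$ is of order $d$, the statement follows.
\end{proof}

\section{Concluding remarks}

In the quantum setting, the comparison of channels and the comparison of pairs of states are the same problem. For a fixed input dimension, this remains true for approximate comparison, uniformly in the output spaces. As a result, the ancilla in the criterion of \cite{jencova} has the optimal order of dimension already for two states. No finite list of divergences can take the place of the classical Bayes errors in all dimensions, even if a small fixed error is accepted.

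The constants $c$ and $\epsilon_0$ obtained in Section \ref{sec:pairs} are very small, and we have not tried to improve them. We do not know the largest possible gap in Theorem \ref{thm:ancilla}, or whether the square root in Theorem \ref{thm:main} can be removed by another choice of the input pair.

For the number of states in the ensembles, we have proved only that it must be unbounded. The upper bound in (\ref{eq:criterion}) is $d^2$. A matching lower bound would follow from an estimate $\varphi(E_i)=O(N^{-2})$ in the proof of Proposition \ref{prop:same}, which we have not obtained. Finally, Theorem \ref{thm:ancilla} concerns approximate equality of guessing probabilities. It leaves open whether their exact equality, for an ancilla of some fixed dimension, forces two channels to be equivalent.

\end{document}
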